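# WHEN DO ELITIST RULES HAVE AN IDEAL MAXISET IN DENSITY ESTIMATION?

Claude

*Autonomous unpublished manuscript*

*A density on $\mathbb R$ is estimated under the Besov loss $\|\cdot\|^p_{\mathcal B^0_{p,p}}$, $1\le p<\infty$, in the Haar basis or in a compactly supported wavelet basis with Lipschitz reconstruction functions. An elitist rule keeps or kills the empirical coefficients up to resolution $v_n^{-2}$, and must kill those not exceeding $v_n$. We assume that $v_n\downarrow0$ and $nv_n^2\uparrow\infty$, and we take maxisets at the rate $v_n^{\alpha p}$, $0<\alpha<1$. We prove that an ideal maxiset exists if and only if $v_n$ is at least of the order of $\sqrt{\log n/n}$ for $\alpha p>2$, of $\log n/\sqrt n$ for $\alpha p=2$, and of $n^{-1/(2+\alpha-\alpha^2p/2)}$ for $\alpha p<2$. We also compute the maxiset of hard thresholding among all densities, bounded or not. Besides the usual Besov and weak Besov conditions, it involves a third one, on the distribution of the values of the density. For $v_n=\mu\sqrt{\log n/n}$ and any $\mu>0$, this condition defines a closed ball of $L_\infty$ with an explicit radius.*

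Key words: density estimation, elitist rules, ideal maxiset, large deviations, thresholding, unbounded densities, weak Besov spaces.

2020 Mathematics Subject Classification: 62G07, 62G20, 60F10.

## 1. Introduction

The maxiset of an estimator is the set of all functions at which it attains a prescribed rate. For the hard thresholding density estimator of Donoho, Johnstone, Kerkyacharian and Picard [9], this set was studied by Cohen, DeVore, Kerkyacharian and Picard [8] and by Kerkyacharian and Picard [11]. They found the intersection $V$ of a Besov space and a weak Besov space. These results, like the later ones of Autin, Le Pennec and Tribouley [3], concern bounded densities, and the threshold constant has to be large compared with the bound.

Autin [2] considered on $\mathbb R$ the whole family of *elitist rules*, which discard every empirical coefficient below a level $v_n$ (see [4] for the white noise model). He proved that their maxisets at the rate $v_n^{\alpha p}$ all lie in $V$. He called a maxiset *ideal* if it belongs to a rule of the family and contains the maxisets of all the others. For the classical threshold $v_n=\mu\sqrt{\log n/n}$, he identified $V$ as the ideal maxiset and showed that it is contained in the maxiset of the data-driven rule of Juditsky and Lambert-Lacroix [10]. Both conclusions assume $\alpha p>2$, which excludes quadratic loss.

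Later work removed the boundedness assumption for other procedures. Reynaud-Bouret and Rivoirard [12] obtained quadratic maxisets of data-driven thresholds for Poisson intensities. With Tuleau-Malot [13], they proved an oracle inequality for densities and located the critical constant of their threshold by means of the uniform density. Birgé [6] showed that the sup norm cannot in general be removed from $L_2$ risk bounds, and Sart [14] studied minimax rates over Besov classes containing unbounded densities.

To our knowledge, one question has not been raised: *for which thresholds does an ideal maxiset exist at all?* We answer it under the Besov loss of [2], with resolution $v_n^{-2}$, for all sequences such that $v_n\downarrow0$ and $nv_n^2\uparrow\infty$. Put

$$
w_n=\begin{cases}\sqrt{\log n/n},&\alpha p>2,\\ \log n/\sqrt n,&\alpha p=2,\\ n^{-1/(2+\alpha-\alpha^2p/2)},&\alpha p<2.\end{cases}\tag{1.1}
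$$

There are three results.

First, we determine the maxiset of hard thresholding with no prior restriction on the density (Theorem 4.1). For the classical threshold it is $V\cap\{\|f\|_\infty\le t_\mu\}$, where $t_\mu$ is given by a Poisson rate function. For polynomial thresholds, a weak Lebesgue condition replaces this ball.

Second, if $\liminf v_n/w_n>0$, then $V$ is the ideal maxiset (Theorem 5.1). Hard thresholding attains it when $\alpha p<2$. When $\alpha p\ge2$, it does so if and only if $v_n/w_n\to\infty$.

Third, if $\liminf v_n/w_n=0$, there is no ideal maxiset (Theorem 5.2). In fact, no countable collection of estimators of any kind has maxisets covering those of the elitist rules. For the classical threshold, the assumption $\alpha p>2$ is therefore necessary for both conclusions of [2].

Sections 2 and 3 describe the model and the functional spaces. Section 4 treats hard thresholding, and Section 5 the existence of an ideal maxiset. The lemmas are proved in Section 6.

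## 2. Model and Wavelet Bases

We observe independent variables $X_1,\dots,X_n$ with density $f$ on $\mathbb R$.

Let $(\phi,\psi,\tilde\phi,\tilde\psi)$ be bounded, compactly supported functions generating biorthogonal wavelet bases from a pair of multiresolution analyses [7]. We assume that either $\tilde\phi$ and $\tilde\psi$ are Lipschitz or the basis is the Haar basis. This covers the spline bases used in [2] and the smooth Daubechies bases. Write $\psi_{-1,k}=\phi(\cdot-k)$ and $\psi_{jk}=2^{j/2}\psi(2^j\cdot-k)$ for $j\ge0$, and define $\tilde\psi_{jk}$ likewise. We use the following standard facts:

- $\int\psi=\int\tilde\psi=0$ and $\sum_k\tilde\phi(\cdot-k)=1$;
- $\tilde\phi(2^l\cdot-k')$ is orthogonal to $\psi_{jk}$ when $j\ge l\ge0$;
- the partial sums by levels of the expansion of an integrable function converge to it in $L_1$.

Let $I\supset[0,1)$ be a half-open interval of integer length $m$ outside which the four functions vanish. For Haar, take $I=[0,1)$. Put $I_{jk}=2^{-(j\vee0)}(k+I)$, $K=2\max(\|\phi\|_\infty,\|\psi\|_\infty)$, and

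$$
\beta_{jk}=\int f\psi_{jk},\qquad \sigma_{jk}^2=\operatorname{Var}\psi_{jk}(X_1),\qquad a_{jk}=2^j\int_{I_{jk}}f,
$$

$$
\hat\beta_{jk}=\frac1n\sum_i\psi_{jk}(X_i),\qquad \hat a_{jk}=\frac{2^j}n\sum_i\mathbf 1\{X_i\in I_{jk}\}.
$$

Then

$$
|\psi_{jk}|\le K2^{j/2},\qquad \sigma_{jk}^2\le\int f\psi_{jk}^2\le K^2a_{jk},\qquad \sum_ka_{jk}=m2^j.\tag{2.1}
$$

**Definition 2.1.** A positive sequence $(v_n)$ is *admissible* if $v_n\downarrow0$ and $L_n:=nv_n^2\uparrow\infty$, both sequences being monotone from some index on.

Throughout, $(v_n)$ is admissible, $n$ is large, $1\le p<\infty$ and $0<\alpha<1$. Define $j_n$ by $2^{j_n}\le v_n^{-2}<2^{j_n+1}$, and set

$$
q=(1-\alpha)p,\qquad \gamma=\frac1p-\frac\alpha2,\qquad d_j=2^{j(p/2-1)},\qquad y_j=2^{j/2}v_n .
$$

Thus $d_jv_n^p=2^{-j}y_j^p$ and $1/4<y_{j_n-1}^2\le1/2$, and $\sum_{j<j_n}y_j^s$ is bounded for each $s>0$. The three cases of (1.1) are $\gamma<0$, $\gamma=0$ and $\gamma>0$. In the last one, $w_n=n^{-1/(2+\alpha p\gamma)}$.

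The letters $c,C$ denote positive constants independent of $n,j,k$, and $|A|$ is the Lebesgue measure of $A$. We often write $v,L$ for $v_n,L_n$.

For $j<j_n$ and $x>0$, Bernstein's inequality gives

$$
\mathbb P(|\hat\beta_{jk}-\beta_{jk}|>xv)\le2e^{-cLx^2/(\sigma_{jk}^2+x)},\qquad
\mathbb P(|\hat a_{jk}-a_{jk}|>x)\le2e^{-cLx^2/(a_{jk}+x)}.\tag{2.2}
$$

By integration, for every fixed $r\ge1$,

$$
\mathbb E|\hat\beta_{jk}-\beta_{jk}|^r\le Cs_{jk}^r,\qquad\text{where } s_{jk}=v\vee\frac{\sigma_{jk}}{\sqrt n}.\tag{2.3}
$$

For any threshold $\tau>0$, distinguishing whether or not $|\hat\beta-\beta|\le\tau/2$ gives the familiar inequality (compare [10])

$$
\big|\hat\beta\mathbf 1\{|\hat\beta|>\tau\}-\beta\big|\le2(|\beta|\wedge\tau)+3|\hat\beta-\beta|\mathbf 1\{|\hat\beta-\beta|>\tau/2\}.\tag{2.4}
$$

Finally, we use the Berry–Esseen theorem in the following form. If a sum of i.i.d. centered variables bounded by $B$ has variance $s^2$, its distribution function is uniformly within $CB/s$ of that of $\mathcal N(0,s^2)$.

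## 3. Maxisets of Elitist Rules

**3.1. Definitions.** The loss is

$$
\|h\|^p_{\mathcal B^0_{p,p}}=\sum_{j\ge-1}d_j\sum_k\Big|\int h\psi_{jk}\Big|^p .
$$

For $p=2$ it is equivalent to $\|h\|_2^2$. The maxiset $MS(\hat f)$ of a sequence of estimators is the set of all densities $f$ such that $\mathbb E\|\hat f-f\|^p_{\mathcal B^0_{p,p}}=O(v_n^{\alpha p})$.

**Definition 3.1** ([2]). An *elitist rule* is an estimator $\sum_{j<j_n}\sum_k\omega_{jk}\hat\beta_{jk}\tilde\psi_{jk}$, where the $\omega_{jk}\in\{0,1\}$ are functions of the sample and $\omega_{jk}=0$ whenever $|\hat\beta_{jk}|\le v_n$. The maxiset of an elitist rule is *ideal* if it contains the maxiset of every elitist rule.

Hard thresholding, denoted by $\hat f^H$, is the rule $\omega_{jk}=\mathbf 1\{|\hat\beta_{jk}|>v_n\}$.

**3.2. Functional spaces.** The spaces $\mathcal B^{\alpha/2}_{p,\infty}$ and $W(q,p)$ are defined respectively by

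$$
\sup_j2^{j\alpha p/2}d_j\sum_k|\beta_{jk}|^p<\infty
\qquad\text{and}\qquad
\sup_{\lambda>0}\lambda^{-\alpha p}\sum_jd_j\sum_k(|\beta_{jk}|\wedge\lambda)^p<\infty .
$$

Let $V$ be the set of densities belonging to both. Theorem 4.1 of [2] states that

$$
MS(\hat f)\subset V\quad\text{for every elitist rule }\hat f.\tag{3.1}
$$

Indeed, the error on $\beta_{jk}$ is at least $|\beta_{jk}|$ if $j\ge j_n$ or $|\beta_{jk}|\le v_n/2$, and admissibility gives $v_{n+1}/v_n\to1$. Conversely, for $f\in\mathcal B^{\alpha/2}_{p,\infty}$ the levels $j\ge j_n$ contribute $O(v_n^{\alpha p})$ to the risk. We omit them from all upper bounds below.

Put $h_j=\sum_{l=0}^{j\vee0}2^{l\gamma}$. For $j\ge0$, put $k_j(x)=\lfloor2^jx\rfloor$ and

$$
\Omega_j(x)=2^j\int_{I_{j,k_j(x)}}|f(z)-f(x)|\,dz .
$$

The following lemma collects standard properties of Besov spaces.

**Lemma 3.1.** *Let $f\in\mathcal B^{\alpha/2}_{p,\infty}$ be a density.*

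1. *$\int\Omega_j^p\le C2^{-j\alpha p/2}$.*
2. *$a_{jk}\le Ch_j$.*
3. *If $\gamma<0$, then $f$ is bounded. For $t\ge1$, the measure $|\{f>t\}|$ is at most $Ce^{-ct}$ if $\gamma=0$, and at most $Ct^{-1/\gamma}$ if $\gamma>0$.*

We also need some reference densities in $V$. Positivity is obtained by Abel summation of the scaling function, as in Walter and Shen [16]. Let $D_l=[2^{-l-1},2^{-l})$.

**Lemma 3.2.** *For small $\eta>0$, a constant multiple $g$ of $\sum_ke^{-\eta|k|}\tilde\phi(\cdot-k)$ is a density, and $g(x)\asymp e^{-\eta|x|}$. If $\gamma\ge0$, a constant multiple $u$ of $\sum_{l\ge0}2^{l\gamma}g(2^l\cdot)$ is a density, and $u\asymp h_l$ on $D_l$, uniformly in $l\ge0$. For every integer $b\ge0$, the densities $g^{(b)}=2^bg(2^b\cdot)$ and, if $\gamma\ge0$, $u^{(b)}=2^bu(2^b\cdot)$ belong to $V$.*

**3.3. The union of the maxisets.** Let $U$ be the union of the maxisets of all elitist rules. An ideal maxiset, if there is one, must equal $U$.

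**Proposition 3.1.** *A density $f$ belongs to $U$ if and only if $f\in\mathcal B^{\alpha/2}_{p,\infty}$ and*

$$
\sum_{j<j_n}d_j\sum_k(|\beta_{jk}|\wedge s_{jk})^p=O(v_n^{\alpha p}).\tag{3.2}
$$

*Proof.* Given such an $f$, consider the elitist rule

$$
\omega_{jk}=\mathbf 1\{|\beta_{jk}|>s_{jk}\}\,\mathbf 1\{|\hat\beta_{jk}|>v\},
$$

whose first factor is deterministic. Its error on $\beta_{jk}$ is $|\beta_{jk}|$ if $|\beta_{jk}|\le s_{jk}$, and at most $|\hat\beta_{jk}-\beta_{jk}|+v$ otherwise. By (2.3), its maxiset contains $f$.

Conversely, let $f\in U$. By (3.1), $f\in V$, which controls the terms of (3.2) with $\sigma_{jk}^2\le L$. If $\sigma_{jk}^2>L$, the Berry–Esseen error for $\hat\beta_{jk}$ is at most $C/L$. Hence $|\hat\beta_{jk}-\beta_{jk}|>s_{jk}$ with probability at least $1/4$. The error of any keep-or-kill rule is at least $|\beta_{jk}|\wedge|\hat\beta_{jk}-\beta_{jk}|$, so these terms sum to at most four times the risk. $\square$

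## 4. Maxiset of the Hard Thresholding Rule

**4.1. The cost of a given height.** Define

$$
\Lambda(\theta)=\int(e^{\theta\psi(x)}-1)\,dx,\qquad
\Gamma(y,t)=y^{-2}\sup_{\theta\in\mathbb R}\{\theta y-t\Lambda(\theta)\}\quad(y\ne0,\ t>0).
$$

The function $\Lambda$ is smooth, with $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''>0$. Since $\psi$ takes both signs, $\Lambda'$ maps $\mathbb R$ onto $\mathbb R$. The supremum is therefore attained at the solution of $t\Lambda'(\theta)=y$.

It follows that $t\Gamma(y,t)$ is a positive continuous function of $y/t$, with limit $1/(2\|\psi\|_2^2)$ at $0$. We use this limit to define $\Gamma(0,t)$. The function $\Gamma$ is strictly decreasing in $t$. For each $\delta>0$, the maximizer $\theta$ and the value satisfy

$$
\theta/y\asymp1/t,\qquad\Gamma(y,t)\asymp1/t\qquad(0<|y|\le1,\ t\ge\delta).\tag{4.1}
$$

For small $t$, take $\theta=zy$ with $z=\log(1/t)/(2K)$ and use $\Lambda(zy)\le mK^2z^2y^2e^{Kz}$. This gives

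$$
\Gamma(y,t)\ge\frac{\log(1/t)}{4K}\qquad(|y|\le1,\ t\text{ small}).\tag{4.2}
$$

Now put $\Phi_n(0)=0$ and, for $t>0$,

$$
\varphi_n(y,t)=\Big[\Big(\frac t{L_n}\Big)^{1/2}+\Big(\frac t{L_n}\Big)^{p/2}\Big]\sum_\pm e^{-L_n\Gamma(\pm y,t)},
\qquad
\Phi_n(t)=\sum_{0\le j<j_n}y_j^p\,\varphi_n(y_j,t).
$$

The increasing function $\Phi_n$ measures the loss, per unit length, caused by the noise that crosses the threshold where the density has height $t$. By (4.1), with constants depending on $\delta$,

$$
c\,e^{-CL/t}\le\Phi_n(t)\le C(1+t/L)^{p/2}e^{-cL/t}\qquad(t\ge\delta).\tag{4.3}
$$

**4.2. The maxiset for a general threshold.**

**Theorem 4.1.** *For every admissible $(v_n)$, every $1\le p<\infty$ and every $0<\alpha<1$,*

$$
MS(\hat f^H)=\Big\{f\in V:\ \int_{\mathbb R}\Phi_n(f(x))\,dx=O(v_n^{\alpha p})\Big\}.\tag{4.4}
$$

*Proof.* Both sides lie in $V$, so fix $f\in V$. Write

$$
r_{jk}=v^{-p}\,\mathbb E\big|\hat\beta_{jk}\mathbf 1\{|\hat\beta_{jk}|>v\}-\beta_{jk}\big|^p,\qquad b_{jk}=\frac{|\beta_{jk}|}v\wedge1 .
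$$

By (2.1)–(2.4) and the Cauchy–Schwarz inequality,

$$
r_{jk}\le Cb_{jk}^p+C(1+a_{jk}/L)^{p/2}e^{-cL/(1+a_{jk})}.\tag{4.5}
$$

The levels $0\le j<j_n$ contribute $R_n(\mathbb R)$ to the risk, where

$$
R_n(A)=\sum_{0\le j<j_n}y_j^p\int_Ar_{j,k_j(x)}\,dx .
$$

The main step is the following two-sided estimate. Its error terms are precisely those controlled by membership in $V$.

**Lemma 4.1.** *Fix $\delta>0$. Let $0\le j<j_n$, $f(x)\ge\delta$, $k=k_j(x)$, and put $\varepsilon_j(x)=\Omega_j(x)+b_{jk}+n^{-1/2}$. For large $n$, uniformly in $j$ and $x$,*

$$
r_{jk}\le C\big(\varphi_n(y_j,f(x))+\varepsilon_j(x)^p\big),\qquad
\varphi_n(y_j,f(x))\le C\big(r_{jk}+\varepsilon_j(x)^p\big).
$$

Since $y_j^p2^{-j\alpha p/2}=v^{\alpha p}y_j^q$, Lemma 3.1 and the definition of $W(q,p)$ give

$$
\sum_{0\le j<j_n}y_j^p\int\Omega_j^p\le Cv^{\alpha p},\qquad
\sum_{j<j_n}2^{-j}y_j^p\sum_kb_{jk}^p\le Cv^{\alpha p}.\tag{4.6}
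$$

Also $|\{f\ge\delta\}|\le1/\delta$ and $n^{-p/2}\le v^{\alpha p}$. Integrating the inequalities of Lemma 4.1, we find, for every $\delta>0$,

$$
R_n(\{f\ge\delta\})=O(v^{\alpha p})\iff\int_{\{f\ge\delta\}}\Phi_n(f)=O(v^{\alpha p}).\tag{4.7}
$$

Suppose that $f$ belongs to one of the two sides of (4.4). Then both statements in (4.7) hold for every $\delta$. Choosing $\delta$ with $|\{f\ge\delta\}|>0$, we deduce from (4.3) that $e^{-CL}\le C(L/n)^{\alpha p/2}$. Consequently

$$
L_n\ge c_0\log n\quad\text{for some }c_0>0\text{ and all large }n.\tag{4.8}
$$

This allows us to handle the region where $f$ is small.

**Lemma 4.2.** *Under (4.8), there is $\delta>0$ such that, for large $n$:*

1. *$\int_{\{f<\delta\}}\Phi_n(f)\le Cn^{-p}$ for every density $f$;*
2. *if $j<j_n$ and $a_{jk}\le2m\delta$, then*
$$\mathbb E|\hat\beta_{jk}-\beta_{jk}|^p\mathbf 1\{|\hat\beta_{jk}-\beta_{jk}|>v/2\}\le Cv^pa_{jk}n^{-p}.$$

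Take this $\delta$. Part 1 and (4.7) show that $f$ belongs to the right side of (4.4). To see that it belongs to the left side, it remains to bound $R_n(\{f<\delta\})$ and the contribution of the level $-1$.

If $a_{jk}\le2m\delta$, part 2 and (2.4) give $r_{jk}\le C(b_{jk}^p+a_{jk}n^{-p})$. By (2.1) and (4.6), all these coefficients together contribute $O(v^{\alpha p})$.

If $a_{jk}>2m\delta$, then (4.5) gives $r_{jk}\le Ca_{jk}^p$. At the level $-1$ there are finitely many such coefficients, and they contribute $O(v^p)$. If $j\ge0$, $k=k_j(x)$ and $f(x)<\delta$, then

$$
\Omega_j(x)\ge a_{jk}-m\delta\ge a_{jk}/2 .
$$

Thus $r_{jk}\le C\Omega_j(x)^p$, and (4.6) completes the proof. $\square$

**4.3. Classical and polynomial thresholds.** Let

$$
J(t)=\min_{y^2\le1/2}\Gamma(y,t).
$$

By Section 4.1, $J$ is a continuous, strictly decreasing bijection of $(0,\infty)$ onto itself. Define $t_\mu$ by

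$$
\mu^2J(t_\mu)=\alpha p/2 .
$$

As $\mu\to\infty$, we have $t_\mu\sim\mu^2/(\alpha p\|\psi\|_2^2)$. For the Haar basis, $\Lambda=\cosh-1$. The minimum is then attained at $y^2=1/2$, and

$$
J(t)=\sqrt2\,\operatorname{arsinh}\frac1{\sqrt2\,t}+2t-\sqrt{4t^2+2}.
$$

**Corollary 4.1.** *If $v_n=\mu\sqrt{\log n/n}$, with any $\mu>0$, then*

$$
MS(\hat f^H)=\{f\in V:\ \|f\|_\infty\le t_\mu\}.
$$

*Proof.* "$\supset$" For $0<t\le t_\mu$ we have $\Phi_n(t)\le Ce^{-LJ(t_\mu)}=Cn^{-\alpha p/2}$. Integrate this over $\{f\ge\delta\}$, which has finite measure, and use Lemma 4.2 on the complement.

"$\subset$" Suppose that $|\{f\ge t\}|>0$ for some $t>t_\mu$. Choose $y$ and $s$ with $0<y^2\le1/2$ and $\mu^2\Gamma(y,t)<s<\alpha p/2$. For large $j$, let $n(j)$ be the first $n\ge3$ such that $2^{j/2}v_n\le|y|$. Along this sequence, $j<j_n$ and $y_j\to|y|$. Hence $\int\Phi_n(f)\ge c\,\Phi_n(t)\ge cn^{-s}$, which is not $O(v_n^{\alpha p})$. $\square$

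**Remark 4.1.** Theorem 4.4 of [2] asserts that $MS(\hat f^H)=V$ when $\alpha p>2$ and $\mu$ is large enough. This must be read with $\mu$ depending on $\|f\|_\infty$. For fixed $\mu$, the densities $g^{(b)}$ with $b$ large lie in $V\setminus MS(\hat f^H)$. That theorem uses the cut-off $2^{j_n}\le n/\log n<2^{j_n+1}$. With this convention, the proofs above change only in their constants, and the range $y^2\le1/2$ in $J$ becomes $y^2\le\mu^2/2$. Theorem 5.1 below confirms that $V$ is nevertheless the ideal maxiset when $\alpha p>2$.

For polynomial thresholds we need one more estimate. Assume (4.8), and suppose that $|\{f>t\}|\le Ct^{-\rho}$ for $t\ge1$, where $\rho\ge p$. By Markov's inequality, such a bound also holds for $t\ge\delta/2$. Splitting $\{f\ge\delta\}$ according to $2^lL<f\le2^{l+1}L$, and using (4.3) and Lemma 4.2, we get

$$
\int\Phi_n(f)\le Cn^{-p}+CL^{-\rho}\sum_{l\in\mathbb Z}2^{-l\rho}(1+2^l)^{p/2}e^{-c2^{-l}}\le C(n^{-p}+L^{-\rho}).\tag{4.9}
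$$

**Corollary 4.2.** *Let $v_n=\mu n^{-\tau}$, with $\mu>0$ and $0<\tau<1/2$, and put $\rho=\tau\alpha p/(1-2\tau)$. Then*

$$
MS(\hat f^H)=\Big\{f\in V:\ \sup_{t\ge1}t^\rho\,|\{f>t\}|<\infty\Big\}.
$$

*Proof.* Here $v_n^{\alpha p}\asymp L_n^{-\rho}$.

"$\subset$" By (4.3), $\Phi_n\ge c$ on $[L_n,\infty)$. So $|\{f>L_n\}|\le CL_n^{-\rho}$, which suffices because $L_{n+1}/L_n\to1$.

"$\supset$" Since $V\subset L_p$, we may apply (4.9) with the exponent $\rho\vee p$. $\square$

## 5. On the Existence of an Ideal Maxiset

**5.1. Thresholds of at least the critical order.** We combine the elitist constraint with a data-driven threshold of the kind introduced in [10]:

$$
\hat f^D=\sum_{j<j_n}\sum_k\hat\beta_{jk}\mathbf 1\{|\hat\beta_{jk}|>\hat\tau_{jk}\}\tilde\psi_{jk},\qquad
\hat\tau_{jk}=v_n\vee\kappa\sqrt{\frac{(1+\hat a_{jk})\log n}n}.
$$

This is an elitist rule.

**Theorem 5.1.** *Let $(v_n)$ be admissible, with $\liminf v_n/w_n>0$. Then $V$ is the ideal maxiset. More precisely:*

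1. *If $\alpha p<2$, then $MS(\hat f^H)=V$.*
2. *If $\alpha p\ge2$, then $MS(\hat f^D)=V$ whenever $\kappa$ exceeds a constant depending only on the basis, $p$ and $(v_n)$.*
3. *If $\alpha p\ge2$, then $MS(\hat f^H)=V$ if and only if $v_n/w_n\to\infty$.*

*Proof.* Condition (4.8) holds. Let $\delta$ be as in Lemma 4.2, and let $f\in V$.

*Part 1.* By Lemma 3.1, we may apply (4.9) with $\rho=1/\gamma>p$. The hypothesis reads $nv^{2+\alpha p\gamma}\ge c$, that is, $L^{-1/\gamma}\le Cv^{\alpha p}$. Theorem 4.1 gives the result.

*Part 2.* Fix $j<j_n$ and $k$, and drop these indices. Lemma 3.1 gives

$$
(1+a)\frac{\log n}n\le Cw_n^2\le Cv^2 .
$$

By (2.2), $\mathbb E(1+\hat a)^{p/2}\le C(1+a)^{p/2}$. Thus $\mathbb E\hat\tau^p\le Cv^p$, and

$$
\mathbb E(|\beta|\wedge\hat\tau)^p\le C(|\beta|\wedge v)^p .
$$

The first term of (2.4) therefore contributes $O(v^{\alpha p})$ to the risk. So does the second term for the coefficients with $a\le2m\delta$, by Lemma 4.2 and $\hat\tau\ge v$.

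For the other coefficients, apply (2.2) with $x=A\sqrt{(1+a)\log n/L}$. Put $A'=A/\sqrt{c_0}$, so that $x\le A'\sqrt{1+a}$. Both exponents in (2.2) are at least $cA^2\log n/(1+A')$. Choose $A$, depending only on the basis, $p$ and $c_0$, so that this exceeds $p\log n$. With probability at least $1-4n^{-p}$,

$$
|\hat\beta-\beta|\le A\sqrt{(1+a)\log n/n},\qquad|\hat a-a|\le A'\sqrt{1+a}.
$$

The second inequality implies $1+a\le(2+A'^2)(1+\hat a)$. If $\kappa\ge2A\sqrt{2+A'^2}$, the first then gives $|\hat\beta-\beta|\le\hat\tau/2$.

Since $\sigma^2\le CL$, the Cauchy–Schwarz inequality and (2.3) yield

$$
\mathbb E|\hat\beta-\beta|^p\mathbf 1\{|\hat\beta-\beta|>\hat\tau/2\}\le Cv^pn^{-p/2}.
$$

By (2.1), there are at most $2^j/(2\delta)$ such coefficients at level $j$. Their total contribution is $O(n^{-p/2})$.

*Part 3.* Suppose that $v_n/w_n\to\infty$. If $\gamma<0$, then $f$ is bounded, and (4.3) gives $\int_{\{f\ge\delta\}}\Phi_n(f)\le Ce^{-cL}$, where $L/\log n\to\infty$. If $\gamma=0$, split the integral at $f=\sqrt L$ and use the exponential bound of Lemma 3.1. This gives $Ce^{-c\sqrt L}$, where $\sqrt L/\log n\to\infty$. In both cases, Lemma 4.2 and Theorem 4.1 show that $f\in MS(\hat f^H)$.

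Suppose instead that $v_n\le Cw_n$ along a subsequence. On that subsequence, $v_n^{\alpha p}\le C\log^2n/n$. We apply (4.3) with $\delta=1$, so that its constants do not depend on $b$ below.

If $\gamma<0$, then $g^{(b)}\ge c2^b$ on $[0,2^{-b}]$ and $L\le C\log n$. Hence, for large $b$,

$$
\int\Phi_n(g^{(b)})\ge c2^{-b}n^{-C2^{-b}}.
$$

If $\gamma=0$, then $u^{(b)}\ge c2^b\log n$ on $(0,2^{-b}n^{-1/2})$ and $L\le C\log^2n$. Hence

$$
\int\Phi_n(u^{(b)})\ge c2^{-b}n^{-1/2-C2^{-b}}.
$$

In either case, a large fixed $b$ gives a density of $V$ outside $MS(\hat f^H)$. $\square$

**5.2. Thresholds below the critical order.**

**Theorem 5.2.** *Let $(v_n)$ be admissible, with $\liminf v_n/w_n=0$. There are densities $f_\xi\in U$, indexed by a probability space $(\Xi,\pi)$, such that every sequence of estimators $\hat f$, elitist or not, satisfies*

$$
f_\xi\notin MS(\hat f)\quad\text{for }\pi\text{-almost every }\xi .
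$$

*In particular, there is no ideal maxiset. Moreover, the maxiset of each elitist rule is strictly contained in that of another elitist rule.*

The proof hides coefficients at unknown positions in a background density. A rule designed for the right positions attains the rate, but the data do not reveal them early enough. The superposition of infinitely many independent perturbations follows the method used for individual lower rates by Antos, Györfi and Kohler [1].

*Proof.* We distinguish two cases.

- **(I)** $\liminf L_n/\log n=0$. Put $f_0=g$ and $w_n'=\sqrt{\log n/n}$.
- **(II)** Condition (4.8) holds. The hypothesis then forces $\gamma\ge0$. Put $f_0=u$ and $w_n'=w_n$.

Let $\mathcal N$ be the set of $n$ at which $v_n/w_n'$ reaches a new minimum. This set is infinite, and $v_n/w_n'\to0$ along it.

*Step 1: one perturbation.* Fix an integer $i\ge1$. The constants in this step do not depend on $i$, provided that $n\in\mathcal N$ is large enough in terms of $i$. Put

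$$
n'=\lceil n/i\rceil,\qquad\lambda=v_{n'} .
$$

The sequence $w'$ is regularly varying with index at most $-2/5$, and $\lambda/v_n\ge w'_{n'}/w'_n$. Together with $L_{n'}\le L_n$, this gives

$$
i^{1/3}v_n\le\lambda\le i^{1/2}v_n,\qquad n\lambda^2\le iL_{n'} .\tag{5.1}
$$

We choose a level $j$ and a number $N$ of coefficients. If $\gamma\ge0$, take $j=j_{n'}$ and $N=\lceil\lambda^{\alpha p-2}\rceil$. If $\gamma<0$, then $q<p-2$, and we take $N=1$ and the largest $j$ with $d_j\le\lambda^{-q}$. In both situations,

$$
2^j\le\lambda^{-2},\qquad Nd_j\asymp\lambda^{-q},\qquad2^j/N\asymp\lambda^{-s},\tag{5.2}
$$

where $s=\alpha p$ if $\gamma\ge0$, and $s=2q/(p-2)$ if $\gamma<0$.

Next we choose an interval $D_l$ and a height $H$:

| Case | $l$ | $H$ |
|---|---|---|
| (I) | $i$ | $1$ |
| (II), $\gamma=0$ | $\lfloor j/2\rfloor$ | $h_l\asymp\log n$ |
| (II), $\gamma>0$ | $\lfloor\gamma^{-1}\log_2L_{n'}\rfloor$ | $h_l\asymp L_{n'}$ |

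By Lemma 3.2, and by (4.8) in the second row,

$$
f_0\asymp H\ \text{ on }D_l,\qquad H\le CL_{n'} .\tag{5.3}
$$

When $2^{-l}\lambda^{-s}$ is large, $D_l$ contains $NM$ disjoint intervals $I_{jk}$, with $M\asymp2^{-l}\lambda^{-s}$. We divide their indices into $N$ blocks of size $M$. We claim that, as $n\to\infty$ in $\mathcal N$ with $i$ fixed,

$$
2^{-l}\lambda^{-s}\to\infty\qquad\text{and}\qquad\frac{1+n\lambda^2/H}{\log M}\to0 .\tag{5.4}
$$

In case (I), $\log(2^{-l}\lambda^{-s})\ge c\log n$, while $n\lambda^2\le iL_n=o(\log n)$.

In case (II) with $\gamma=0$, we have $2^{-l}\lambda^{-s}\asymp\lambda^{-1}$, whose logarithm is at least $c\log n$. Also $n\lambda^2/H\le CiL_n/\log n=o(\log n)$.

In case (II) with $\gamma>0$, we have $n\lambda^2/H\le Ci$, and

$$
(2^{-l}\lambda^{-s})^{-\gamma}\le L_{n'}\lambda^{\alpha p\gamma}\le n\lambda^{2+\alpha p\gamma}=(\lambda/w_n)^{2+\alpha p\gamma}\to0 .
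$$

This proves (5.4).

*Step 2: the family.* Choose $n_1<n_2<\cdots$ in $\mathcal N$, and attach the index $i$ to the quantities of Step 1. We take $n_i$ so large that the ratio in (5.4) is at most $2^{-i}$, and that

$$
\lambda_i\le\lambda_{i-1}/2,\qquad j_i>j_{i-1},\qquad l_i>l_{i-1}.
$$

Under $\pi$, the indices $\xi(i,\ell)$, for $i\ge1$ and $1\le\ell\le N_i$, are independent, and $\xi(i,\ell)$ is uniform on the $\ell$th block of stage $i$. Set

$$
f_\xi=f_0+c_*\sum_{i\ge1}\lambda_i\sum_{\ell=1}^{N_i}\tilde\psi_{j_i,\xi(i,\ell)} .
$$

The added functions have integral zero and live on disjoint subintervals of $[0,1]$. By (5.2), they are bounded by $c_*\|\tilde\psi\|_\infty$. For a small fixed $c_*>0$, each $f_\xi$ is therefore a density with $f_0/2\le f_\xi\le3f_0/2$.

*Step 3: $f_\xi\in U$.* By (5.2), $N_id_{j_i}\lambda_i^p\asymp\lambda_i^{\alpha p}\le2^{-j_i\alpha p/2}$. Thus $f_\xi\in\mathcal B^{\alpha/2}_{p,\infty}$.

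We check (3.2) at an arbitrary large sample size $n$. The quantities $s_{jk}$ of $f_\xi$ are at most $C\bar s_{jk}$, where

$$
\bar s_{jk}=v_n+\sqrt{a_{jk}(f_0)/n}.
$$

Since $x\mapsto|x|\wedge\bar s_{jk}$ is subadditive, we may treat the coefficients of $f_0$ and those of the perturbation separately.

If $f_0=g$, or if $f_0=u$ and $\gamma=0$, then $a_{jk}(f_0)\le CL_n$ for $j<j_n$. So $\bar s_{jk}\le Cv_n$, and $f_0\in W(q,p)$ gives the required bound.

If $f_0=u$ and $\gamma>0$, then $\bar s_{jk}\le Cv_n2^{j\gamma/2}$ by Lemma 3.1. The estimate (6.2) of the Appendix gives

$$
\sum_{j<j_n}d_j\sum_k(|\beta_{jk}(u)|\wedge\bar s_{jk})^p
\le\sum_{j<j_n}d_j\sum_k|\beta_{jk}(u)|^q\,\bar s_{jk}^{\alpha p}
\le Cv_n^{\alpha p}\sum_{j\ge-1}2^{-j\alpha p\gamma/2}.
$$

Now consider the perturbation. If $n_i'>n$, then $\lambda_i\le v_n$, and stage $i$ contributes at most $C\lambda_i^{\alpha p}$. If $n_i'\le n$, then $\lambda_i\ge v_n$, and (5.3) gives $a_{jk}(f_0)\le CL_{n_i'}\le CL_n$ at the perturbed indices. The stage then contributes at most

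$$
CN_id_{j_i}v_n^p\le Cv_n^p\lambda_i^{-q}.
$$

The $\lambda_i$ decrease at least geometrically, so both sums over $i$ are $O(v_n^{\alpha p})$. By Proposition 3.1, $f_\xi\in U$.

*Step 4: the lower bound.* Let $\hat f$ be any sequence of estimators. At sample size $n_i$, let $\hat\xi(i,\ell)$ be the first index $k$ of the corresponding block that maximizes $\int(\hat f-f_0)\psi_{j_ik}$. If $\hat\xi(i,\ell)\ne\xi(i,\ell)$, the errors on these two coefficients add up to at least $c_*\lambda_i$. The loss on the block is then at least $d_{j_i}(c_*\lambda_i/2)^p$.

If $\xi$ and $\xi'$ differ only in the coordinate $(i,\ell)$, the Kullback divergence between the laws of the samples is at most

$$
n_i\int\frac{(f_\xi-f_{\xi'})^2}{f_{\xi'}}\le C\,\frac{n_i\lambda_i^2}{H_i}.
$$

Fano's inequality [15, Chapter 2] states that, among $M$ laws with pairwise divergences at most $\mathcal K$, the average probability of correct identification is at most $(\mathcal K+\log2)/\log M$. We apply it conditionally on all the other coordinates. For

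$$
Z_i(\xi)=\frac1{N_i}\sum_{\ell}\mathbb P_{f_\xi}\big(\hat\xi(i,\ell)=\xi(i,\ell)\big),
$$

it gives $\int Z_i\,d\pi\le C2^{-i}$. Hence $Z_i(\xi)\to0$ for $\pi$-almost every $\xi$. For such $\xi$ and large $i$, (5.1) and (5.2) show that the risk at sample size $n_i$ is at least

$$
c(1-Z_i(\xi))N_id_{j_i}\lambda_i^p\ge c\lambda_i^{\alpha p}\ge c\,i^{\alpha p/3}v_{n_i}^{\alpha p}.
$$

Thus $f_\xi\notin MS(\hat f)$.

*Step 5: improving a given rule.* We use Hodges' device. Let $\hat f$ be elitist. Pick $f^*\in U\setminus MS(\hat f)$ and an elitist rule $\hat f^*$ with $f^*\in MS(\hat f^*)$. Use $\hat f^*$ if the empirical distribution function is uniformly within $n^{-1/4}$ of the distribution function of $f^*$, and use $\hat f$ otherwise. The resulting rule is elitist.

By the Dvoretzky–Kiefer–Wolfowitz inequality, it coincides with $\hat f^*$ under $f^*$, and with $\hat f$ under any fixed $f\ne f^*$, except with probability $O(e^{-c\sqrt n})$. Since $\sum_k|\hat\beta_{jk}|\le Km2^{j/2}$, the loss of an elitist rule never exceeds $C(\|f\|^p_{\mathcal B^0_{p,p}}+n^p)$. The new maxiset therefore contains $MS(\hat f)\cup\{f^*\}$. $\square$

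**Corollary 5.1.** *For admissible thresholds, elitist rules have an ideal maxiset if and only if $\liminf v_n/w_n>0$. In particular:*

1. *For $v_n=\mu\sqrt{\log n/n}$, with any $\mu>0$, an ideal maxiset exists if and only if $\alpha p>2$.*
2. *For $p>1$, an ideal maxiset exists for every $\alpha\in(0,1)$ if and only if $\liminf n^{2p/(4p+1)}v_n>0$. Hard thresholding then attains it for every $\alpha$.*

*Proof.* Combine Theorems 5.1 and 5.2. For part 2, note that $\alpha-\alpha^2p/2$ has its maximum $1/(2p)$ at $\alpha=1/p$. $\square$

## Concluding remarks

For admissible thresholds there are only two possibilities. Either the upper bound $V$ of [2] is the maxiset of an elitist rule, or every elitist rule can be strictly improved. No smaller space ever replaces $V$ as the ideal maxiset. Under quadratic loss, an ideal maxiset at every rate requires thresholds of order at least $n^{-4/9}$.

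The case $\alpha p=2$ shows that the bound $V$ can be exact without being attained. For the classical threshold, Lemma 3.1 gives $\sigma_{jk}^2\le CL_n$ for $f\in V$ and $j<j_n$, so $U=V$ by Proposition 3.1. Each density of $V$ is thus estimated at the prescribed rate by some elitist rule, although no estimator attains this rate on all of $V$.

We have not treated the $L_p$ loss for $p\ne2$, nor the resolutions $v_n^{-r}$ with $r\ne2$ allowed in the general definition of [2].

## 6. Appendix

*Proof of Lemma 3.1.* Let $\Delta_l=\sum_k\beta_{lk}\tilde\psi_{lk}$ and $f_j=\sum_{l<j}\Delta_l$. Since the supports have bounded overlap, $\|\Delta_l\|_p\le C2^{-l\alpha/2}$ and $\|\Delta_l\|_\infty\le C2^{l\gamma}$. Therefore

$$
\|f-f_j\|_p\le C2^{-j\alpha/2},\qquad\|f_j\|_\infty\le C_1h_j .
$$

By Jensen's inequality, $f-f_j$ contributes at most $C\|f-f_j\|_p$ to $\|\Omega_j\|_p$. For Haar, $f_j$ contributes nothing. In the Lipschitz case, it contributes at most

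$$
C2^{-j}\|f_j'\|_p\le C2^{-j}\sum_{l<j}2^{l(1-\alpha/2)}\le C2^{-j\alpha/2}.
$$

This proves part 1. Part 2 follows from $a_{jk}\le C\|f_j\|_\infty+C2^{j/p}\|f-f_j\|_p$.

If $\gamma<0$, then $(h_j)$ is bounded, and so is $f$. If $\gamma\ge0$, Markov's inequality gives

$$
|\{f>2C_1h_j\}|\le Ch_j^{-p}2^{-j\alpha p/2}\le C2^{-j}\qquad(j\ge0).
$$

Part 3 follows, since $h_j=j+1$ for $\gamma=0$ and $h_j\asymp2^{j\gamma}$ for $\gamma>0$. $\square$

*Proof of Lemma 3.2.* Uniformly in $x$,

$$
e^{\eta|x|}\sum_ke^{-\eta|k|}\tilde\phi(x-k)-1=\sum_k\big(e^{\eta(|x|-|k|)}-1\big)\tilde\phi(x-k)=O(\eta).
$$

This gives the first assertion. The series defining $u$ is integrable because $\gamma<1$. On $D_l$, its terms of index at most $l$ have a sum of order $h_l$. The others sum to at most $C\sum_{l'>l}2^{l'\gamma}\exp(-\eta2^{l'-l-1})\le C2^{l\gamma}$.

The coefficients of $g(2^l\cdot)$ vanish for $j\ge l$. For $j<l$ they are bounded by

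$$
K2^{j/2-l}\int_{2^lI_{jk}}g\le C2^{j/2-l}e^{-\eta|k|}.
$$

Hence $g^{(b)}$ has finitely many nonzero levels, with exponentially decaying coefficients. It lies in $V$ because $(|\beta|\wedge\lambda)^p\le|\beta|^q\lambda^{\alpha p}$.

Summing over $l>j$, we also obtain, with $C$ depending on $b$,

$$
|\beta_{jk}(u^{(b)})|\le C2^{j(\gamma-1/2)}e^{-\eta|k|}.\tag{6.1}
$$

This shows that $u^{(b)}\in\mathcal B^{\alpha/2}_{p,\infty}$ and that

$$
d_j\sum_k|\beta_{jk}(u^{(b)})|^q\le C2^{-j\alpha p\gamma}.\tag{6.2}
$$

For $\gamma>0$, (6.2) is summable, so $u^{(b)}\in W(q,p)$.

For $\gamma=0$, we have $\alpha p=2$ and $d_j=2^{jq/2}$. In the sum defining $W(q,p)$, the levels with $2^j\ge\lambda^{-2}$ contribute $O(\lambda^2)$ by the Besov bound. For the others, use $(|\beta|\wedge\lambda)^p\le|\beta|^{q/2}\lambda^{p-q/2}$ and (6.1). They contribute at most

$$
C\lambda^{p-q/2}\sum_{2^j<\lambda^{-2}}2^{jq/4}\le C\lambda^2 .\qquad\square
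$$

*Proof of Lemma 4.1.* We drop the indices and write

$$
t=f(x),\qquad\zeta=L/t,\qquad\varphi=\varphi_n(y,t),\qquad F(z)=f(2^{-j}(z+k)).
$$

Thus $\Omega=\int_I|F-t|$, $a=\int_IF$ and $\beta=2^{-j/2}\int\psi F$.

Since $t\ge\delta$, we have $1+a\le C(t+\Omega)$. Put $S=(t+\Omega)/L$, so that $S\le\zeta^{-1}+\varepsilon$. The last term of (4.5) is at most $C(1+S)^{p/2}e^{-c/S}\le C(S^p\wedge S^{p/2})$. Using also (4.1), we get

$$
r\le C\varepsilon^p+C(\zeta^{-p}\wedge\zeta^{-p/2}),\qquad\varphi\le C(\zeta^{-p}\wedge\zeta^{-p/2}).\tag{6.3}
$$

Let $\zeta_0\ge2$ be a large constant, to be fixed in Case 3.

*Case 1: $\varepsilon\ge1/\zeta$.* By (6.3), both $r$ and $\varphi$ are at most $C\varepsilon^p$.

*Case 2: $\zeta\le\zeta_0$.* Here $\varphi\asymp\zeta^{-p/2}$, so (6.3) gives the upper bound on $r$. For the other inequality, fix a small $c_1\in(0,1/2)$. If $\Omega>c_1t$, then $\zeta^{-p/2}\le Ct^p\le C\varepsilon^p$.

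Suppose that $\Omega\le c_1t$. Then $2^j\ge a\ge t/2$. Since $\int\psi=0$, we have $\beta^2\le2^{-j}K^2\Omega^2\le2K^2c_1^2t$. Hence

$$
\sigma^2=\int\psi^2F-\beta^2\ge t\big(\|\psi\|_2^2-K^2c_1-2K^2c_1^2\big)\ge ct .
$$

The Berry–Esseen error for $\hat\beta$ is at most $C(Lt)^{-1/2}$, which tends to zero. The level $v\vee\sqrt{t/n}$ is at most $C\sqrt{\zeta_0}$ standard deviations. So, with probability at least $c$, the difference $\hat\beta-\beta$ exceeds this level in absolute value and has the sign of $\beta$ (either sign if $\beta=0$). On this event the coefficient is kept. Therefore $r\ge c(t/L)^{p/2}=c\zeta^{-p/2}$.

*Case 3: $\zeta>\zeta_0$ and $\varepsilon<1/\zeta$.* Now

$$
|\beta|<v/\zeta,\qquad\Omega<1/\zeta,\qquad\zeta^2<n .\tag{6.4}
$$

The error is $|\beta|\le\varepsilon v$ when the coefficient is killed, and is of order $|\hat\beta|$ when it is kept. It therefore suffices to prove

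$$
\mathbb E\big[(\hat\beta/v)^p\mathbf 1\{\hat\beta>v\}\big]\asymp\zeta^{-1/2}e^{-L\Gamma(y,t)},\tag{6.5}
$$

and then to apply the same estimate to $-\psi$. We use exponential tilting, in the manner of Bahadur and Rao [5].

Let $\theta>0$ solve $t\Lambda'(\theta)=y$. By (4.1), $\theta\asymp y/t$, and in particular $\theta$ is bounded. Put

$$
\nu=n2^{-j}=L/y^2,\qquad T_0=\nu\theta y,\qquad T=\theta\sum_i\psi(2^jX_i-k)=T_0\,\hat\beta/v .
$$

Then $T_0\asymp\nu t\theta^2\asymp\zeta$. By (6.4),

$$
\nu\theta\int\psi F=T_0\beta/v=O(1),\qquad\nu\theta^2\Omega=O(1).\tag{6.6}
$$

The constants here and in the next three displays do not depend on $\zeta_0$.

Let $Z=\mathbb Ee^{\theta\psi(2^jX_1-k)}$. Separating the linear term of the exponential, and replacing $F$ by $t$ in the remainder, we find from (6.6) that

$$
n(Z-1)=\nu\int(e^{\theta\psi}-1)F=\nu t\Lambda(\theta)+O(1)=O(\zeta).
$$

Since $\zeta^2<n$, it follows that $n\log Z=\nu t\Lambda(\theta)+O(1)$.

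Let $Q$ be the law with density $Z^{-n}e^T$ with respect to the law of the sample. Under $Q$ the observations are still i.i.d. The same expansion gives

$$
\mathbb E_QT=Z^{-1}\nu\theta\int\psi e^{\theta\psi}F=Z^{-1}\big(\nu\theta t\Lambda'(\theta)+O(1)\big)=T_0+O(1),
$$

$$
\operatorname{Var}_QT=Z^{-1}\nu\theta^2\int\psi^2e^{\theta\psi}F-\frac{(\mathbb E_QT)^2}n=\nu t\theta^2\Lambda''(\theta)+O(1).
$$

For large $\zeta_0$, this variance is of order $\zeta$. The summands of $T$ are bounded, so the Berry–Esseen error is $O(\zeta^{-1/2})$.

Consequently, $T$ falls in any given unit interval with $Q$-probability at most $C\zeta^{-1/2}$. Also, for $1\le A\le\sqrt\zeta$,

$$
Q(T_0<T\le T_0+A)\ge(cA-C)\zeta^{-1/2}.
$$

Fix $A$ with $cA-C\ge1$, and take $\zeta_0\ge A^2$. Summing over unit intervals for the upper bound, and using $(T_0,T_0+A]$ for the lower bound, we obtain

$$
\mathbb E_Q\big[(T/T_0)^pe^{-(T-T_0)}\mathbf 1\{T>T_0\}\big]\asymp\zeta^{-1/2}.
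$$

The left side of (6.5) is this expectation multiplied by

$$
Z^ne^{-T_0}\asymp e^{-\nu(\theta y-t\Lambda(\theta))}=e^{-L\Gamma(y,t)}.\qquad\square
$$

*Proof of Lemma 4.2.* By (4.8), if $\delta$ is small enough and $n$ is large, then

$$
a^{L/(8K)}\le a\,(2m\delta)^{L/(16K)}\le a\,n^{-p}\qquad(0\le a\le2m\delta).\tag{6.7}
$$

For $t<\delta$, (4.2) gives $\Phi_n(t)\le Ct^{L/(4K)}\le Ct\,n^{-p}$. Integrating proves part 1.

For part 2, we may assume that $a=a_{jk}>0$. We have $v|\psi_{jk}|\le K$ and $e^s-1-s\le s^2e^{|s|}$. With (2.1), this gives, for $z>0$,

$$
\log\mathbb E\exp\big(\pm zL(\hat\beta_{jk}-\beta_{jk})/v\big)\le LK^2z^2e^{Kz}a .
$$

Take $z=\log(1/a)/(2K)$. The right side equals $LK^2z^2\sqrt a$, which is at most $Lz/4$ when $\delta$ is small. By Markov's inequality,

$$
\mathbb P(|\hat\beta_{jk}-\beta_{jk}|>xv)\le2e^{-Lzx/2}=2a^{Lx/(4K)}\qquad(x\ge1/2).
$$

Integrating this tail bounds the expectation by $Cv^pa^{L/(8K)}$, and (6.7) completes the proof. $\square$
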